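\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{Q^\star}
\newcommand{\ER}{\mathcal{E}_h}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{f^\star_h}
\newcommand{\fp}{f^\star_{\F}}
\newcommand{\est}{\widehat f}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{The Effective Sample Size of Conditional Density Estimation\\ by a Single Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case excess risk of \textit{condensit\'e}, the conditional density estimator of Reisach, Collier, Luedtke and Chambaz, which regresses kernel targets of bandwidth $h$ on $M$ auxiliary samples per observation. For classes with entropy exponent $2\rho<2$, their bound is of order $h^{-2}n^{-1/2}$, and they leave the role of $M$ open. We show that $M$ acts through the effective sample size $N=n\min\{1,Mh\}$. If the class and the regression function are bounded by $B$, the worst-case excess risk is of exact order
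\[
B\,N^{-1/(1+\rho)}+B^2\,n^{-1/(1+\rho)}.
\]
The dependence on the entropy constant and on the confidence level is also sharp, and the second term shrinks when the class approximates the target well. We further bound the distance to the true conditional density without assuming convexity. For small $h$ and $M\geq1/h$, this yields the minimax rate on H\"older classes. For compactly supported kernels, no learner trained on the same regression data improves on the first term.
\end{abstract}

\section{Introduction}

A conditional density describes how the whole law of a response $Y$ varies with covariates $X$. Estimating it by least squares is attractive because regression software can then be used unchanged. \citet{RCLC} achieve this by pairing each of $n$ observations with $M$ uniform auxiliary samples, whose proximity to the observed response is scored by a kernel of bandwidth $h$.

Their Theorem 1 concerns convex classes whose uniform entropy is of order $\varepsilon^{-2\rho}$ with $\rho<1$. For $h\leq1$, it bounds the excess risk with probability $1-e^{1-t}$ by a multiple of
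\begin{equation}\label{eq:old}
\frac{1}{h^2}\left(\frac1{\sqrt n}+\frac tn\right).
\end{equation}
This quantity is never smaller than $n^{-1/2}$, diverges as $h\to0$, and does not involve $M$. Their experiments, on the other hand, show large gains from increasing $M$, especially at small bandwidths. They pose the explanation of these gains as an open problem.

\paragraph{Contribution.}
We solve this problem for the unmodified least-squares estimator. After discussing earlier work in Section~\ref{sec:lit}, we state in Section~\ref{sec:method} an excess risk bound in terms of $N=n\min\{1,Mh\}$, along with a matching lower bound. Under the original assumptions it replaces $n^{-1/2}$ by $n^{-1/(1+\rho)}$. For bounded classes and densities, it replaces $h^{-2}n^{-1/2}$ by $N^{-1/(1+\rho)}$. Section~\ref{sec:hyper} treats the error with respect to the true density and the choice of $M$ and $h$. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and conclude. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

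\section{Related Literature}\label{sec:lit}

Three lines of work bear on our question. They concern the estimator, the dependence in its training data, and the general theory of least squares.

\paragraph{Conditional density estimation.}
Kernel targets originate with \citet{FYT}, and \citet{Sugi} fit the conditional density by a single least-squares criterion. Artificial responses also appear in the classification method of \citet{Dai} and in the reproducing kernel method of \citet{Germain}, whose bounds depend on the size of an auxiliary sample common to all observations. Neither method smooths the response, so the interaction of $M$ with $h$ does not arise. Minimax rates, attained by other estimators, are studied by \citet{Efro} for squared error and by \citet{BFR} for Kullback--Leibler loss.

\paragraph{Repeated measurements.}
For regression with $M$ measurements on each of $n$ units, \citet{CY}, \citet{YYZ} and \citet{Li} obtain, up to logarithms, rates of the form $n^{-1}+(nM)^{-1/(1+\rho)}$. These results require design points that are independent within a unit, whereas our $M$ rows share the covariate $X_i$. Their bounds also grow with the scale of the noise, and our targets are as large as $1/h$.

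\paragraph{Fast rates for least squares.}
The exponent $1/(1+\rho)$ is classical for independent bounded data \citep{Kolt}. Standard localization would therefore improve the power of $n$ in \eqref{eq:old}, while leaving the factor $h^{-2}$ and showing no effect of $M$. We use the technique behind the local maximal inequalities of \citet{GK} and \citet{VW}, in an offset form similar to that of \citet{LRS}. Bounds that improve with the quality of the fit, and the use of sup-norm covers to compare empirical and population norms, go back to \citet{SST} and \citet{RST}.

\paragraph{Placing our contribution.}
From the repeated measurements literature we borrow the split into fluctuations within and between observations. Our addition is to control both parts through the integral of the kernel, which stays bounded as $h\to0$. The first part then behaves like an average of $nMh$ bounded terms, and the second like an average of $n$ such terms. To our knowledge, neither an upper bound that captures $M$ nor a lower bound was previously available for this estimator.

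\section{Method}\label{sec:method}

We first recall the estimator and explain where $N$ comes from. We then state the upper and lower bounds.

\subsection{Overview}

\paragraph{Setting and objective.}
Let $(X_i,Y_i)_{i\leq n}$ be independent copies of $(X,Y)\in\X\times[0,1]$, with conditional density $\fs(y|x)$ and covariate law $P_X^\star$. Put $\Q=P_X^\star\otimes\mathrm{Unif}[0,1]$. We write $\|\cdot\|$ for the norm of $L^2(\Q)$ and $Q\varphi$ for $\int\varphi\dd Q$. The bandwidth is $h\in(0,1]$ and, as in \citet{RCLC}, the kernel satisfies
\begin{equation}\label{eq:kernel}
\|K_h\|_\infty\leq c/h,\qquad \int|K_h|\leq c
\end{equation}
for a constant $c\geq1$. Draw independent uniform variables $Y'_{im}$ on $[0,1]$, for $i\leq n$ and $m\leq M$, independently of the observations. Set $Z_{im}=K_h(Y_i-Y'_{im})$. We call $(X_i,Y'_{im},Z_{im})_{i,m}$ the \textit{regression table}. For a class $\F$, the estimator is
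\begin{equation}\label{eq:est}
\est\in\mathop{\arg\min}_{f\in\F}\sum_{i=1}^n\sum_{m=1}^M\big[Z_{im}-f(Y'_{im}|X_i)\big]^2 .
\end{equation}
The regression function is $\fh(y|x)=\E[K_h(Y-y)\mid X=x]$. If $\F$ is closed and convex, $\fp$ denotes the projection of $\fh$ onto $\F$, and the excess risk is
\[
\ER(f)=\|f-\fh\|^2-\|\fp-\fh\|^2 .
\]
We adopt the usual measurability conventions: $\est$ is a measurable minimizer, and every element of $\F$ is a pointwise limit of a sequence from a fixed countable subclass.

\paragraph{Key idea.}
Consider a box kernel of width $h$. All the targets of observation $i$ vanish unless an auxiliary sample lands within $h/2$ of $Y_i$. This has probability of order $1-(1-h)^M\asymp\min\{1,Mh\}$. The number of responses that the table locates is thus of order
\[
N=n\min\{1,Mh\}.
\]
Our results show that $N$ governs the risk for general kernels as well, including the Gaussian kernel.

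\subsection{Theoretical Main Result}

Let $\Ncov(\varepsilon,\F,L^2(Q))$ be the least number of closed balls of radius $\varepsilon$ that cover $\F$. Appendix~\ref{app:gloss} collects the notation.

\begin{assumption}\label{ass}
There are $B>0$, $d\geq1$ and $\rho\in(0,1)$ such that
\begin{itemize}
\item[(i)] $0\leq f\leq B$ for all $f\in\F$, and $\E[\,|K_h(Y-y)|\mid X=x]\leq cB$ for all $(x,y)$;
\item[(ii)] $\log\Ncov(\varepsilon,\F,L^2(Q))\leq d\,(B/\varepsilon)^{2\rho}$ for all $\varepsilon>0$ and all finitely supported laws $Q$.
\end{itemize}
\end{assumption}

The setting of \citet{RCLC}, with envelope $c/h$ and entropy constant $A$, is the case $B=c/h$ and $d=\max\{1,A^{2\rho}\}$. The second half of (i) is then automatic. (They also allow $\rho=0$, for which a convex class is a singleton.) If $\fs\leq B$, the second half of (i) holds for every $h$, so $B$ need not grow as $h\to0$. We write
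\[
\theta=\frac1{1+\rho}\in\Big(\frac12,1\Big),\qquad
\Psi_t(u)=\Big(\frac du\Big)^{\theta}+\frac tu,\qquad
\Lambda=\log^2\Big(e+\frac nd\Big).
\]

\begin{theorem}[Excess risk bound]\label{thm:upper}
Let $\F$ be closed and convex, let Assumption~\ref{ass} hold, and let $\Delta\geq\|\fp-\fh\|$. There is a constant $C$, depending only on $c$ and $\rho$, such that for all $n,M\geq1$, $h\in(0,1]$ and $t\geq1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:fine}
\ER(\est)\leq C\left[B\,\Psi_t(N)+\Delta^{2(1-\theta)}\Big(\frac{B^2d}{n}\Big)^{\theta}+\frac{B^2(d\Lambda+t)}{n}\right].
\end{equation}
In particular, whatever the approximation error, with the same probability
\begin{equation}\label{eq:main}
\ER(\est)\leq C\left[B\,\Psi_t(N)+B^2\,\Psi_t(n)\right].
\end{equation}
\end{theorem}

The three terms of \eqref{eq:fine} come from the noise in the targets, the misfit of the class, and covariate regions that the sample misses. Each of them is needed.

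\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $K_h=h^{-1}K(\cdot/h)$ for a probability density $K\leq c$, and let $\rho\in(0,1)$. There are $h_0,C>0$, depending only on $K$, $c$ and $\rho$, with the following property. Suppose that
\[
h\leq h_0,\qquad 4\leq B\leq c/h,\qquad 0\leq\Delta\leq B,\qquad d,t\in[1,N].
\]
Then there are a law of $(X,Y)$ with $\X$ finite, a closed convex class satisfying Assumption~\ref{ass} and $\|\fp-\fh\|\leq\Delta$, and a minimizer $\est$, such that with probability at least $e^{-Ct}$,
\begin{equation}\label{eq:lower}
\ER(\est)\geq \frac1C\left[B\,\Psi_t(N)+\Delta^{2(1-\theta)}\Big(\frac{B^2d}{n}\Big)^{\theta}+\frac{B^2(d+t)}{n}\right].
\end{equation}
For $\Delta=B$, this holds for every minimizer.
\end{theorem}

For $t\geq C$, applying Theorem~\ref{thm:lower} with $t/C$ puts the two theorems at the same confidence level. The choice $\Delta=B$ then shows that \eqref{eq:main} is sharp up to a constant, jointly in $n$, $M$, $h$, $B$, $d$ and $t$. The finer bound \eqref{eq:fine} is sharp in $\Delta$ too, except possibly for the factor $\Lambda$. For fixed $d$ and $t$, the bounds compare as follows.

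\begin{center}
\begin{tabular}{lll}
\toprule
Setting & \citet{RCLC} & Theorem~\ref{thm:upper}\\
\midrule
$B=c/h$ & $h^{-2}n^{-1/2}$ & $h^{-2}n^{-\theta}$\\
$B=c/h$ and $\fh\in\F$ & $h^{-2}n^{-1/2}$ & $h^{-1}N^{-\theta}+h^{-2}\Lambda/n$\\
$B$ fixed & $h^{-2}n^{-1/2}$ & $N^{-\theta}$\\
\bottomrule
\end{tabular}
\end{center}

The first row uses $N\geq nh$, which gives $\Psi_t(N)\leq\Psi_t(n)/h$. By Theorem~\ref{thm:lower}, that row is attained for every $M$. Hence a bound that knows only the envelope $c/h$ and the entropy cannot improve with $M$ by more than a constant. The effect of $M$ appears once $B$ or $\Delta$ is taken into account.

\section{Hyperparameter Analysis: Choosing $M$ and $h$}\label{sec:hyper}

The excess risk refers to a target that changes with $h$. To compare bandwidths we use the integrated squared error $\|\est-\fs\|^2$, for which convexity is not needed.

\begin{theorem}[Integrated squared error]\label{thm:ise}
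\textup{(a)} Let $\F$ be any class satisfying Assumption~\ref{ass}. For $t\geq1$, with probability at least $1-e^{-t}$,
\[
\|\est-\fs\|^2\leq C\left[\inf_{f\in\F}\|f-\fs\|^2+\|\fh-\fs\|^2+B\,\Psi_t(N)+\frac{B^2(d\Lambda+t)}n\right],
\]
where $C$ depends only on $c$ and $\rho$. The bound with $t=1$ also holds in expectation.

\textup{(b)} Let $K$, $h$, $B$ and $d$ be as in Theorem~\ref{thm:lower}. There are a covariate law and a convex class $\F$ of conditional densities, satisfying Assumption~\ref{ass} for every $\fs\in\F$, such that
\[
\sup_{\fs\in\F}\E\|\est-\fs\|^2\geq C^{-1}B\,(d/N)^\theta,
\]
where $C$ depends only on $K$, $c$ and $\rho$. If $K$ has compact support, the same holds for every estimator computed from the regression table.
\end{theorem}

\begin{corollary}[H\"older classes]\label{cor}
Let $\X=[0,1]^{d_X}$ and $\alpha>(d_X+1)/2$. Let $\F$ consist of the nonnegative functions on $[0,1]^{d_X+1}$ with $\alpha$-H\"older norm at most a fixed $B\geq2$. Let $K_h=h^{-1}K(\cdot/h)$ for a bounded probability density $K$ with a finite first moment, and put $\theta=2\alpha/(2\alpha+d_X+1)$. For every law with $\fs\in\F$,
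\[
\E\|\est-\fs\|^2\leq C\,(h+N^{-\theta}).
\]
If $K$ has compact support and $N\geq1$, every estimator computed from the regression table has worst-case risk at least $N^{-\theta}/C$ over these laws. The constant $C$ does not depend on $n$, $M$ or $h$.
\end{corollary}

Every pair with $h\leq n^{-\theta}$ and $M\geq1/h$ therefore gives the classical minimax rate $n^{-\theta}$, with no logarithmic loss and no condition on the covariate law. For compactly supported kernels, $M$ of order at least $1/h$ is also necessary. Thus a small bandwidth has no cost in the rate, provided that $M$ grows with $1/h$.

This agrees with the simulations in \citet[Section 5.2]{RCLC}, where the gain from $M$ levels off and smaller bandwidths need larger $M$. Their default choice, $h=10^{-2}$ and $M=100$, has $Mh=1$.

\section{Discussion and Limitations}\label{sec:disc}

\paragraph{Theoretical result.}
The proofs of the upper bounds use the kernel only through \eqref{eq:kernel} and Assumption~\ref{ass}(i). They therefore cover signed kernels of higher order. They also apply word for word to responses in $[0,1]^{d_Y}$, with $h^{d_Y}$ in place of $h$ in \eqref{eq:kernel} and in $N$.

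\paragraph{Limitations.}
We do not determine the correct logarithmic factor in the last term of \eqref{eq:fine}, and we do not claim that the smoothing bias in Theorem~\ref{thm:ise} enters sharply. The lower bounds are worst-case statements, so a particular law may be easier. The bound for arbitrary learners does not extend to the Gaussian kernel, for which two exact targets determine $Y_i$; the lower bounds for least squares do cover that kernel. We do not treat $\rho\geq1$, inexact optimization, or the renormalization of $\est$ used in practice.

\section{Conclusion}\label{sec:concl}

The $nM$ rows of the regression table are worth $n\min\{1,Mh\}$ observations. Each additional auxiliary sample counts fully until $M$ is of order $1/h$. Beyond that point the worst-case rate stops improving, and for bounded classes and densities it is the rate of ordinary regression on $n$ observations.

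\appendix

\section{Glossary}\label{app:gloss}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$\fs$, $\fh$, $\fp$ & True density, regression function, and projection of $\fh$ onto $\F$.\\
$B$, $d$, $\Delta$ & Uniform bound, entropy constant, and bound on the approximation error.\\
$N$, $\theta$, $\Lambda$ & $n\min\{1,Mh\}$, $1/(1+\rho)$, and $\log^2(e+n/d)$.\\
$Q_n^{(m)}$ & Empirical law of $(X_i,Y'_{im})_{i\leq n}$, an independent sample from $\Q$.\\
$Q_{nM}$ & The average $M^{-1}\sum_mQ_n^{(m)}$.\\
$[\xi]_t$ & The moment norm $(\E|\xi|^t)^{1/t}$ of a random variable, for $t\geq1$.\\
\hline
\end{tabular}
\end{center}

\section{Proof of the Main Result}\label{app:upper}

We first prove an inequality for weighted sums of independent variables (Appendix~\ref{app:weighted}). Next we apply it three times to the noise in the targets, which is where $N$ appears (Appendix~\ref{app:noise}). We then control the misfit (Appendix~\ref{app:misfit}) and compare the empirical and population norms (Appendix~\ref{app:design}). The last step inserts these bounds into the basic inequality of least squares (Appendix~\ref{app:combine}).

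Fix $f_0\in\F$, and put $\zeta=\fh-f_0$ and $\G=\{(f-f_0)/B:f\in\F\}$. The class $\G$ contains $0$, takes values in $[-1,1]$, and has uniform entropy at most $d\varepsilon^{-2\rho}$. The class $\G^2=\{g^2:g\in\G\}$ has uniform entropy at most $4d\varepsilon^{-2\rho}$. By dominated convergence, it suffices to prove Lemmas~\ref{lem:noise}--\ref{lem:design} for countable $\G$. In this appendix, $\lesssim$ hides constants that depend only on $c$, $\rho$ and the parameter $\lambda$ below.

\subsection{An inequality for weighted sums}\label{app:weighted}

We use symmetrization, contraction and Dudley's entropy bound in their standard forms \citep[Chapters 2 and 3]{Kolt}. We also use \citet[Theorem 1.1]{KR}. It concerns the supremum $\Sigma$ of countably many sums $\sum_j\varphi_j(\omega_j)$, where the $\omega_j$ are independent but need not be identically distributed. If all summands are centered and lie in $[-1,1]$, and each sum has variance at most $r$, then for $x>0$,
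\begin{equation}\label{eq:KR}
\PP(\Sigma\geq\E\Sigma+x)\leq\exp\Big(-\frac{x^2}{2r+4\E\Sigma+3x}\Big).
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $\HH\ni0$ be a countable class of $[-1,1]$-valued functions with uniform entropy at most $4d\varepsilon^{-2\rho}$. Let $(a_j,V_j)$ be finitely many independent pairs with $|a_j|\leq1$ and $\sum_j\E a_j^2\leq u$. Put
\[
L(g)=\sum_j\big(a_jg(V_j)-\E[a_jg(V_j)]\big),\qquad \sigma^2(g)=\sum_j\E[a_j^2g(V_j)^2].
\]
Then, for $\lambda\in(0,1]$ and $t\geq1$,
\[
\Big[\sup_{g\in\HH}\big(|L(g)|-\lambda\sigma^2(g)\big)\Big]_t\lesssim d^\theta u^{1-\theta}+t.
\]
\end{lemma}

\begin{proof}
Let $r_0=d^\theta u^{1-\theta}$, so that $r_0^{1+\rho}=du^\rho$. For $r>0$ let $\HH_r=\{g\in\HH:\sigma^2(g)\leq r\}$. With independent Rademacher variables $\epsilon_j$, define
\[
R(r)=\E\sup_{g\in\HH_r}\Big|\sum_j\epsilon_ja_jg(V_j)\Big|,\qquad
\hat\sigma^2=\sup_{g\in\HH_r}\sum_ja_j^2g(V_j)^2.
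\]
Symmetrization and contraction give $\E\hat\sigma^2\leq r+8R(r)$.

Condition on the pairs and write $|a|^2=\sum_ja_j^2$. If $|a|=0$, the Rademacher sums vanish. Otherwise, the Euclidean distance between the vectors $(a_jg(V_j))_j$ and $(a_jg'(V_j))_j$ equals $|a|\,\|g-g'\|_{L^2(Q)}$, where $Q=|a|^{-2}\sum_ja_j^2\delta_{V_j}$. Dudley's bound and H\"older's inequality yield
\[
R(r)\lesssim\E\int_0^{\hat\sigma}\sqrt d\,\Big(\frac{|a|}{\varepsilon}\Big)^{\rho}\dd\varepsilon
\lesssim\sqrt d\;\E\big[|a|^\rho\hat\sigma^{1-\rho}\big]
\leq r_0^{(1+\rho)/2}\big(r+8R(r)\big)^{(1-\rho)/2}.
\]
By Young's inequality, $R(r)\leq\eta(r+8R(r))+C_{\eta,\rho}r_0$ for every $\eta>0$. For $\eta\leq1/16$ it follows that $R(r)\leq2\eta r+2C_{\eta,\rho}r_0$.

Apply \eqref{eq:KR} to the sums $\pm L(g)/2$ and symmetrize. With probability at least $1-e^{-s}$,
\[
\sup_{g\in\HH_r}|L(g)|\leq C_0\big(R(r)+\sqrt{rs}+s\big),
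\]
where $C_0\geq1$ is absolute. Take $\eta=\lambda/(16C_0)$. There is then $C_1=C_1(\lambda,\rho)$ such that the right side is at most $\lambda r/2$ whenever $r\geq C_1(r_0+s)$.

Now fix $s\geq1$ and $r=C_1(r_0+s)$, and use this bound with $(2^kr,2^ks)$ for all $k\geq0$. The total failure probability is at most $2e^{-s}$. Given $g$, take the least $k$ with $\sigma^2(g)\leq2^kr$. Off the failure event,
\[
|L(g)|\leq\lambda2^{k-1}r\leq\lambda\sigma^2(g)+r.
\]
The supremum in the statement is nonnegative, so integrating this tail bound proves the lemma.
\end{proof}

\subsection{Controlling the noise in the targets}\label{app:noise}

Put $w_i(y)=K_h(Y_i-y)-\fh(y|X_i)$ for $y\in[0,1]$. Then $\E[w_i(y)\mid X_i]=0$. By \eqref{eq:kernel} and Assumption~\ref{ass}(i),
\begin{equation}\label{eq:w}
|w_i|\leq\frac{2c}h,\qquad \|w_i\|_1:=\int_0^1|w_i|\leq2c,\qquad \E[\,|w_i(y)|\mid X_i]\leq2cB.
\end{equation}
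The noise process is $\nu(g)=(nM)^{-1}\sum_{i,m}w_i(Y'_{im})\,g(Y'_{im}|X_i)$.

\begin{lemma}\label{lem:noise}
For $\lambda\in(0,1]$ and $t\geq1$, we have $\big[\sup_{g\in\G}(|\nu(g)|-\lambda B\|g\|^2)\big]_t\lesssim\Psi_t(N)$.
\end{lemma}

\begin{proof}
Let $T=(X_i,Y_i)_{i\leq n}$ and define
\[
\bar\nu(g)=\frac1n\sum_i\int_0^1 w_i(y)g(y|X_i)\dd y,\qquad
\Gamma_n(g)=\frac1n\sum_i\int_0^1|w_i(y)|\,g(y|X_i)^2\dd y.
\]
Then $\bar\nu(g)=\E[\nu(g)\mid T]$ and $\E\bar\nu(g)=0$. By \eqref{eq:w}, $\Gamma(g):=\E\Gamma_n(g)\leq2cB\|g\|^2$.

\textit{Within observations.} Given $T$, the pairs formed by $a_{im}=hw_i(Y'_{im})/(2c)$ and $V_{im}=(X_i,Y'_{im})$ are independent, and $|a_{im}|\leq1$. Since $a_{im}^2\leq|a_{im}|$, the quantities of Lemma~\ref{lem:weighted} under the conditional law satisfy
\[
\sum_{i,m}\E[a_{im}^2\mid T]\leq nMh,\qquad
L(g)=\frac{nMh}{2c}(\nu-\bar\nu)(g),\qquad
\sigma^2(g)\leq\frac{nMh}{2c}\Gamma_n(g).
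\]
The bound of Lemma~\ref{lem:weighted} with $u=nMh$ does not depend on $T$. Hence $\xi_1=\sup_{\G}(|\nu-\bar\nu|-\lambda\Gamma_n)$ satisfies $[\xi_1]_t\lesssim\Psi_t(nMh)$.

\textit{Between observations.} We represent each integral by a single random point. Given $T$, draw independent $\widetilde Y_i$ with densities $|w_i|/\|w_i\|_1$, using the uniform density if $\|w_i\|_1=0$. Put
\[
V_i=(X_i,\widetilde Y_i),\qquad a_i=\frac{\|w_i\|_1}{2c}\operatorname{sign}w_i(\widetilde Y_i)\in[-1,1].
\]
These $n$ pairs are unconditionally independent, and
\[
\E\Big[\sum_ia_ig(V_i)\Bigm|T\Big]=\frac n{2c}\bar\nu(g),\qquad
\E\Big[\sum_i|a_i|g(V_i)^2\Bigm|T\Big]=\frac n{2c}\Gamma_n(g).
\]
Apply Lemma~\ref{lem:weighted} with $u=n$, first to the weights $a_i$ and the class $\G$, then to the weights $|a_i|$ and the class $\G^2$. In both cases the variance term is at most $n\Gamma(g)/(2c)$, because $a_i^2g^4\leq a_i^2g^2\leq|a_i|g^2$. By Jensen's inequality, each of the nonnegative variables
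\[
\xi_2=\sup_{\G}(|\bar\nu|-\lambda\Gamma),\qquad \xi_3=\sup_{\G}(\Gamma_n-2\Gamma)
\]
is at most $2c/n$ times the conditional expectation, given $T$, of the corresponding supremum in Lemma~\ref{lem:weighted}. Conditional expectation does not increase $[\cdot]_t$, so $[\xi_2]_t+[\xi_3]_t\lesssim\Psi_t(n)$.

Together, the two parts give, for all $g\in\G$,
\[
|\nu(g)|\leq3\lambda\Gamma(g)+\xi_1+\xi_2+\xi_3\leq6c\lambda B\|g\|^2+\xi_1+\xi_2+\xi_3.
\]
It remains to replace $\lambda$ by $\lambda/(6c)$ and to note that $\Psi_t(nMh)+\Psi_t(n)\leq2\Psi_t(N)$.
\end{proof}

\subsection{Controlling the misfit}\label{app:misfit}

Let $\mu(g)=(Q_{nM}-\Q)(\zeta g)$.

\begin{lemma}\label{lem:misfit}
For $\lambda\in(0,1]$ and $t\geq1$,
\[
B\Big[\sup_{g\in\G}\big(|\mu(g)|-\lambda B\|g\|^2\big)\Big]_t\lesssim\|\zeta\|^{2(1-\theta)}\Big(\frac{B^2d}n\Big)^\theta+\frac{B^2t}n.
\]
\end{lemma}

\begin{proof}
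The supremum is a convex function of $Q_{nM}$, which is the average of the $Q_n^{(m)}$. By Minkowski's inequality it suffices to treat one $Q_n^{(m)}$. Since $|\zeta|\leq2cB$, Lemma~\ref{lem:weighted} applies with $V_i=(X_i,Y'_{im})$, $a_i=\zeta(V_i)/(2cB)$ and $u=n\|\zeta\|^2/B^2$. Here $\sigma^2(g)\leq n\|g\|^2$. Use $\lambda/(2c)$ in place of $\lambda$ and multiply the conclusion by $2cB^2/n$.
\end{proof}

\subsection{Comparing the empirical and population norms}\label{app:design}

A finite set is $\delta$-shattered by a class if there is a level function $l$ with the following property: for each subset, some member of the class is at least $l+\delta$ on that subset and at most $l$ on the rest of the set. We use a weak form of \citet[Theorem 4.4]{RV}. There are absolute constants $C_2\geq e^2$ and $c_2\in(0,1]$ such that, for any class $\HH$ of $[-1,1]$-valued functions on $n'$ points and any $\varepsilon\in(0,1/2)$,
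\begin{equation}\label{eq:RV}
\log\Ncov(\varepsilon,\HH,\|\cdot\|_\infty)\leq C_2\,v\log^2\frac{C_2n'}{v\varepsilon}.
\end{equation}
Here $v$ is the largest size of a $c_2\varepsilon$-shattered set, and the right side is $0$ if $v=0$.

\begin{lemma}\label{lem:design}
For $t\geq1$, we have $\big[\sup_{g\in\G}(\|g\|^2-64\,Q_{nM}g^2)\big]_t\lesssim(d\Lambda+t)/n$.
\end{lemma}

\begin{proof}
The supremum lies in $[0,1]$, so we may assume $d\leq n$. As in Lemma~\ref{lem:misfit}, we may replace $Q_{nM}$ by the empirical law $Q_n$ of independent $V_1,\dots,V_n\sim\Q$.

Suppose that $\G$ $\delta$-shatters $v$ points. The Varshamov--Gilbert bound gives at least $e^{v/8}$ subsets whose pairwise symmetric differences have size at least $v/4$. The corresponding functions are $\delta/2$-separated in $L^2$ of the uniform law on these points. Hence $v\leq8d(5/\delta)^{2\rho}$.

For $n'=2n$, the right side of \eqref{eq:RV} increases in $v$ on $(0,2n]$. We may thus replace $v$ by $\max\{v,d\}$, and then by $d$ inside the logarithm. It follows that for $k\geq1$, on any $2n$ points, $\G$ has a sup-norm cover of radius $2^{-k}/4$ and size at most $e^{H_k}$, where
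\[
H_k\lesssim d\,4^{k\rho}k^2\Lambda.
\]

Put $\gamma=2^{-k}$ and $\xi_k=\sup_g\{\Q(|g|>\gamma)-3Q_n(|g|>\gamma/2)\}\geq0$. For an independent copy $(V_i')$ of the sample, Jensen's inequality gives
\[
\E e^{n\xi_k/2}\leq\E\sup_g\exp\Big(\frac12\sum_i\big(\ind\{|g(V_i')|>\gamma\}-3\cdot\ind\{|g(V_i)|>\gamma/2\}\big)\Big).
\]
Fix the $2n$ points and a cover on them. Then exchange $V_i$ and $V_i'$ independently with probability $1/2$, which preserves the joint law. If $\tilde g$ is a center within $\gamma/4$ of $g$, then $\chi=\ind\{|\tilde g|>3\gamma/4\}$ satisfies
\[
\ind\{|g|>\gamma\}\leq\chi\leq\ind\{|g|>\gamma/2\}
\]
on these points. The average of $\exp((\chi(V_i')-3\chi(V_i))/2)$ over one exchange is $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, and each of these is at most $1$. Summing over the centers gives $\E e^{n\xi_k/2}\leq e^{H_k}$. Hence $[\xi_k]_t\lesssim(H_k+t)/n$.

Finally, for $|z|\leq1$,
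\[
z^2\leq4\sum_{k\geq1}4^{-k}\ind\{|z|>2^{-k}\},\qquad
\sum_{k\geq1}4^{-k}\ind\{|z|>2^{-k-1}\}\leq\frac{16}3z^2.
\]
Therefore $\|g\|^2\leq64\,Q_ng^2+4\sum_k4^{-k}\xi_k$ for all $g\in\G$. Since $\sum_k4^{-k(1-\rho)}k^2<\infty$, Minkowski's inequality completes the proof.
\end{proof}

\subsection{Combining the parts}\label{app:combine}

Put $F=\est-f_0\in B\G$. Comparing the criterion \eqref{eq:est} at $\est$ and at $f_0$ gives
\[
Q_{nM}F^2\leq2\big(\nu(F)+\mu(F)+\Q(\zeta F)\big).
\]
Lemmas~\ref{lem:noise}--\ref{lem:design} with $\lambda=1/512$, applied to $g=F/B$, provide nonnegative variables $\xi$ and $\xi'$ such that
\[
|\nu(F)|+|\mu(F)|\leq\|F\|^2/256+\xi,\qquad \|F\|^2\leq64\,Q_{nM}F^2+\xi'.
\]
These three inequalities imply
\begin{equation}\label{eq:key}
\|F\|^2-256\,\Q(\zeta F)\leq\Xi:=256\,\xi+2\xi',
\end{equation}
and the same lemmas give
\begin{equation}\label{eq:Xi}
[\Xi]_t\lesssim B\,\Psi_t(N)+\|\zeta\|^{2(1-\theta)}\Big(\frac{B^2d}n\Big)^\theta+\frac{B^2(d\Lambda+t)}n.
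\end{equation}
By Markov's inequality, $\Xi\leq e[\Xi]_t$ with probability at least $1-e^{-t}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $f_0=\fp$. Since $\fp$ is a projection onto a convex set, $\Q(\zeta F)\leq0$. By \eqref{eq:key},
\[
\ER(\est)=\|F\|^2-2\Q(\zeta F)\leq\Xi,
\]
which proves \eqref{eq:fine}. If $d\leq n$, then \eqref{eq:main} follows from $\|\zeta\|\leq2cB$ and $\Lambda d/n\lesssim(d/n)^\theta$. If $d>n$, it follows from $\ER(\est)\leq(2cB)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ise}(a)]
Choose $f_0$ with $\|f_0-\fs\|^2\leq\inf_{f\in\F}\|f-\fs\|^2+B^2/n$. Since $256\,\Q(\zeta F)\leq\frac12\|F\|^2+2^{15}\|\zeta\|^2$, inequality \eqref{eq:key} gives $\|F\|^2\lesssim\|\zeta\|^2+\Xi$. The middle term of \eqref{eq:Xi} is at most $\|\zeta\|^2+B^2d/n$. Both claims now follow from $\|\zeta\|\leq\|f_0-\fs\|+\|\fh-\fs\|$ and $\|\est-\fs\|\leq\|F\|+\|f_0-\fs\|$.
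\end{proof}

\section{Proofs of the Lower Bounds and of the Corollary}\label{app:lower}

We introduce classes on which \eqref{eq:est} can be solved explicitly (Appendix~\ref{app:family}) and use them to produce each term of \eqref{eq:lower} (Appendix~\ref{app:terms}). We then bound the information in the regression table (Appendix~\ref{app:info}).

Hidden constants may now depend on $K$ as well. Fix $b\geq1$ with $\int_{-b}^bK\geq0.9$. If $K$ has compact support, choose $b$ so that $K$ vanishes outside $[-b,b]$. Put
\[
h_0=\frac1{32b},\qquad \kappa=\frac{(\rho/2)^{1/(2\rho)}}{32b}.
\]

\subsection{A family with an explicit estimator}\label{app:family}

Let $X=(J,S)$, where $S$ is a Rademacher variable and $J\in\{0,\dots,k\}$ takes each nonzero value with probability $p$. Let $J$, $S$ and $Y$ be independent. Fix $\phi:[0,1]\to\{-1,0,1\}$ with $\omega=\int\phi^2>0$, and a function $f_0(y|j)$ that is the same for all $j\geq1$. Consider the closed convex class of functions
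\begin{equation}\label{eq:class}
f_\beta(y|j,s)=f_0(y|j)+s\beta_j\phi(y),\qquad \beta\in[-\gamma,\gamma]^k,\quad\beta_0=0.
\end{equation}
Its sup-norm entropy is at most $k\log\lceil\gamma/\varepsilon\rceil\leq(2k/\rho)(\gamma/\varepsilon)^{2\rho}$. Hence Assumption~\ref{ass}(ii) holds for either of the choices
\begin{equation}\label{eq:choices}
k\leq d,\quad\gamma=\kappa B;\qquad\text{or}\qquad
k=\lfloor d^\theta r^{1-\theta}\rfloor,\quad\gamma=\kappa B\sqrt{k/r}\quad\text{for some }r\geq d.
\end{equation}
In the second case this uses $k^{1+\rho}\leq dr^\rho$. There $1\leq k\leq r$, so $\gamma\leq\kappa B$ in both cases.

As $\E S=0$, every $f_\beta-f_0$ is orthogonal to $f_0-\fh$. Thus
\[
\fp=f_0,\qquad \ER(f_\beta)=\|f_\beta-f_0\|^2=p\omega\sum_j\beta_j^2.
\]
Put $W_i=M^{-1}\sum_m\phi(Y'_{im})\big(Z_{im}-f_0(Y'_{im}|1)\big)$ and
\[
A_j=\sum_{i:J_i=j}S_iW_i,\qquad D_j=\sum_{i:J_i=j}\frac1M\sum_m\phi(Y'_{im})^2.
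\]
Up to an additive constant, the criterion in \eqref{eq:est} equals $M\sum_j(D_j\beta_j^2-2A_j\beta_j)$. If $A_j>0$, then $D_j>0$ and every minimizer has $\hat\beta_j=\min\{\gamma,A_j/D_j\}$.

\begin{lemma}\label{lem:explicit}
Let $\tau\in\{1,\dots,n\}$ with $\tau=1$ or $k=1$, and put $u=np/\tau$. Suppose that $U_i=U(W_i)$ satisfies $0\leq U_i\leq W_i^2$, $\E U_i=v>0$ and $\E U_i^2\leq C_3uv^2$. Let $q=1/(192(1+2C_3))$. With probability at least $q^\tau/2$, every minimizer satisfies
\[
\ER(\est)\geq\frac{q^3}{64}\,kp\omega\min\Big\{\gamma^2,\frac v{u\omega^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Split the observations into $\tau$ groups with sizes in $[n/(2\tau),2n/\tau]$. Fix a group $G$ and a cell $j\geq1$, and let $A_{j,G}$ and $D_{j,G}$ be the sums restricted to $G$.

The variable $\Sigma=\sum_{i\in G}\ind\{J_i=j\}U_i$ has mean $|G|pv\geq uv/2$ and satisfies $\E\Sigma^2\leq(1+2C_3)(\E\Sigma)^2$. By the Paley--Zygmund inequality, $\Sigma\geq uv/4$ with probability at least $1/(4(1+2C_3))$.

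Given everything but the signs $S_i$, the sum $A_{j,G}$ is symmetric and has variance at least $\Sigma$. Its fourth moment is at most three times its squared variance. By Paley--Zygmund again, $A_{j,G}\geq\sqrt{\Sigma/2}$ with conditional probability at least $1/24$. Hence $\PP(A_{j,G}\geq\sqrt{uv/8})\geq2q$. Markov's inequality gives $\PP(D_{j,G}>2u\omega/q)\leq q$.

Call the cell $j$ good if $A_{j,G}\geq\sqrt{uv/8}$ and $D_{j,G}\leq2u\omega/q$ for every group $G$. The groups are independent, so this has probability at least $q^\tau$. A good cell has
\[
\hat\beta_j^2\geq\min\{\gamma^2,\ q^2v/(32u\omega^2)\}.
\]
This settles the case $k=1$. If $\tau=1$, the fraction of good cells has mean at least $q$, so it is at least $q/2$ with probability at least $q/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:terms}

The bracket in \eqref{eq:lower} is a sum of five terms, and it suffices to attain the largest one. We always take $\tau\leq t$, so $q^\tau/2\geq e^{-Ct}$.

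\paragraph{Noise in the targets.}
We may assume $B\leq1/(8bh)$. Indeed, $B'=\min\{B,1/(8bh)\}$ is at least $\max\{4,B/(8bc)\}$, and Assumption~\ref{ass} for $B'$ implies it for $B$. Put $\ell=2/B$, so that $bh\leq\ell/16$, and choose
\[
\fs=\frac B2\ind_{[0,\ell]},\qquad \phi=\ind_{[\ell/4,\ell/2)}-\ind_{[\ell/2,3\ell/4)},\qquad p=\frac1k.
\]
Then $\omega=1/B$. Let $f_0$ be either $\fh$ or $\fs$. The first choice has zero approximation error and is the one used for Theorem~\ref{thm:lower}. The second is used for Theorem~\ref{thm:ise}(b). In both cases $0\leq f_0\leq B/2$, with $f_0\geq0.9\,B/2$ on the support of $\phi$. Assumption~\ref{ass}(i) therefore holds for $\gamma\leq\kappa B$.

Given $Y_1$, the variable $W_1$ is the average of $\psi(y)=\phi(y)(K_h(Y_1-y)-f_0(y))$ at $M$ independent uniform points. We have $|\psi|\leq c/h$ and $\int|\psi|\leq2$. Grouping the terms of $W_1^4$ by their number $l$ of distinct indices gives
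\[
\E W_1^4\lesssim\sum_{l=1}^4(Mh)^{l-4}\lesssim(n/N)^3.
\]

With probability $1/8$ we have $Y_1\in[5\ell/16,7\ell/16]$. The window $I=[Y_1-bh,Y_1+bh]$ then lies in $[\ell/4,\ell/2]$. Since $|\int\phi f_0|\leq1/40$, on this event
\[
\int\psi\geq0.9-0.1-\frac1{40}\geq\frac34,\qquad \int_I\psi\geq0.9-bhB\geq\frac34.
\]
By the Cauchy--Schwarz inequality on $I$, the second bound gives $\int\psi^2\geq9/(32bh)$. Using $\int\psi^2\geq(\int\psi)^2$, we obtain
\[
\E W_1^2=\frac1M\E\!\int\!\psi^2+\Big(1-\frac1M\Big)\E\Big(\int\!\psi\Big)^2
\geq\max\Big\{\frac1M\E\!\int\!\psi^2,\ \E\Big(\int\!\psi\Big)^2\Big\}\gtrsim\frac nN.
\]

Take $U_i=W_i^2$, so that $\E U_i^2/v^2\lesssim n/N$. If $k\tau\leq N$, then $u=n/(k\tau)\geq n/N$ and Lemma~\ref{lem:explicit} applies with $C_3\lesssim1$. It gives
\[
\ER(\est)\gtrsim\min\{\gamma^2/B,\ Bk\tau/N\}.
\]
The second choice in \eqref{eq:choices} with $r=N$ and $\tau=1$ yields $B(d/N)^\theta$. The first choice with $k=1$ and $\tau=\lfloor t\rfloor$ yields $Bt/N$.

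\paragraph{Misfit.}
Put $\pi=\Delta^2/B^2$. If $n\pi<d$, the middle term of \eqref{eq:lower} is at most $B^2d/n$, which is treated below. So assume $n\pi\geq d$. Take $\fs=1$, $\phi=1$ and $p=\pi/k$. Let $f_0(\cdot|0)=\fh$ and $f_0(\cdot|j)=B/2$ for $j\geq1$. Since $0\leq\fh\leq1$, Assumption~\ref{ass}(i) holds and $\|f_0-\fh\|^2\leq\pi B^2/4\leq\Delta^2$.

The variable $W_i+B/2=M^{-1}\sum_mZ_{im}$ is nonnegative and has mean at most $1$. It is thus at most $3/2$ with probability at least $1/3$. On that event $|W_i|\geq B/8$, because $B\geq4$. Let $U_i$ be $(B/8)^2$ times the indicator of this event. Then $v\geq B^2/192$ and $\E U_i^2\leq3v^2$. For $k\tau\leq n\pi$ we have $u\geq1$, and Lemma~\ref{lem:explicit} gives
\[
\ER(\est)\gtrsim\min\{\pi\gamma^2,\ B^2k\tau/n\}.
\]
The second choice in \eqref{eq:choices} with $r=n\pi$ and $\tau=1$ yields $B^2k/n\asymp\Delta^{2(1-\theta)}(B^2d/n)^\theta$.

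If $\Delta=B$, this term dominates $B^2d/n$, and the first choice with $k=1$ and $\tau=\lfloor t\rfloor$ yields $B^2t/n$. The case $\Delta=B$ is therefore complete, for every minimizer.

\paragraph{Unobserved covariates.}
It remains to attain $B^2d/n$ and $B^2t/n$ with zero approximation error. Keep $\fs=1$, and replace \eqref{eq:class} by the functions $\fh(y)+\beta_j$ with $\beta\in[0,\kappa B]^k$, $\beta_0=0$ and $k\leq d$. Assumption~\ref{ass} holds as before, and the excess risk is $p\sum_j\beta_j^2$. Choose the minimizer that sets $\hat\beta_j=\kappa B$ in every cell $j\geq1$ containing no observation.

For $k=\lfloor d\rfloor$ and $p=1/(2n)$, each cell is empty with probability at least $1/2$. So at least $k/4$ cells are empty with probability at least $1/4$, and then $\ER(\est)\gtrsim B^2d/n$. For $k=1$ and $p=t/(2n)\leq1/2$, the cell is empty with probability $(1-p)^n\geq e^{-t}$, and then $\ER(\est)\gtrsim B^2t/n$. \qed

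\subsection{The information in the regression table}\label{app:info}

The next lemma combines Assouad's method \citep[Chapter 2]{Tsy} with the fact that the table censors most responses when $Mh$ is small.

\begin{lemma}\label{lem:assouad}
Let $K$ have compact support. Suppose that $f_\sigma=f_0+\sum_{j\leq k}\sigma_j\psi_j$ is a conditional density for each $\sigma\in\{-1,1\}^k$, where the $\psi_j$ vanish outside disjoint sets $I_j\subset\X\times[0,1]$. Suppose also that, for some $\eta>0$,
\[
\Q(f_\sigma\ind_{I_j})\leq\frac1k,\qquad|\psi_j|\leq\eta f_0,\qquad\eta^2\leq\min\Big\{\frac14,\frac k{128bN}\Big\}.
\]
Then every estimator $\tilde f$ computed from the regression table satisfies $\max_\sigma\E_\sigma\|\tilde f-f_\sigma\|^2\geq\frac14\sum_j\|\psi_j\|^2$.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma'$ differ only at $j$, so that $|f_\sigma-f_{\sigma'}|\leq4\eta f_{\sigma'}\ind_{I_j}$. Condition on $X_1=x$ and on $(Y'_{1m})_m$, whose law does not depend on $\sigma$. Write $f=f_\sigma(\cdot|x)$ and $f'=f_{\sigma'}(\cdot|x)$, and put
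\[
E=\bigcup_m[Y'_{1m}-bh,\,Y'_{1m}+bh],\qquad z=\int_Ef'(y)\ind_{I_j}(x,y)\dd y.
\]
The targets $(Z_{1m})_m$ are a function of the censored variable that equals $Y_1$ on $\{Y_1\in E\}$ and a fixed symbol otherwise. The $\chi^2$-divergence between its two laws is
\[
\int_E\frac{(f-f')^2}{f'}+\frac{\big(\int_{E^c}(f-f')\big)^2}{\int_{E^c}f'}\leq32\eta^2z,
\]
with $0/0=0$. For the second term we used $|\int_{E^c}(f-f')|=|\int_E(f-f')|\leq4\eta\min\{z,\int_{E^c}f'\}$.

Each point belongs to $E$ with probability at most $\min\{1,2bMh\}\leq2bN/n$. Hence $\E z\leq2bN/(nk)$. The Kullback--Leibler divergence is at most the $\chi^2$-divergence and adds over observations. Between the two laws of the table it is therefore at most $64b\eta^2N/k\leq1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under the uniform prior on $\sigma$, any guess of $\sigma_j$ is thus wrong with probability at least $1/4$. Take as the guess the sign of $\Q((\tilde f-f_0)\psi_j)$, breaking ties arbitrarily. If it is wrong, then $\|(\tilde f-f_\sigma)\ind_{I_j}\|^2\geq\|\psi_j\|^2$. Summing over $j$ proves the lemma.
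\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ise}(b)]
Use the first construction of Appendix~\ref{app:terms} with $f_0=\frac B2\ind_{[0,\ell]}$, $r=N$ and $\tau=1$. Since $\int\phi=0$, every $f_\beta$ is a conditional density bounded by $B$. At $\fs=f_0$ we have $\|\est-\fs\|^2=\ER(\est)$, which we showed to be $\gtrsim B(d/N)^\theta$ with probability at least $q/2$. This proves the first claim.

For the second, apply Lemma~\ref{lem:assouad} with $I_j=\{J=j\}$, $\psi_j=\gamma s\phi(y)\ind_{I_j}$ and $\eta=2\kappa\sqrt{k/N}$. Its conditions hold by the choice of $\kappa$, and $\sum_j\|\psi_j\|^2=\kappa^2Bk/N\gtrsim B(d/N)^\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here constants may depend on $\alpha$, $d_X$, $B$ and $K$. The sup-norm entropy of $\F$ is $\lesssim\varepsilon^{-(d_X+1)/\alpha}$ \citep[Theorem 2.7.1]{VWbook}. So Assumption~\ref{ass} holds with $\rho=(d_X+1)/(2\alpha)$ and $d\lesssim1$.

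Extend $\fs$ by zero for $y\notin[0,1]$. It is bounded, and Lipschitz on the unit cube, so $\|\fs(\cdot+z|\cdot)-\fs\|^2\lesssim\min\{1,z^2+|z|\}\lesssim|z|$. By Jensen's inequality, $\|\fh-\fs\|^2\lesssim h\int|z|K(z)\dd z$. The upper bound now follows from Theorem~\ref{thm:ise}(a) and $\Lambda/n\lesssim N^{-\theta}$ if $N\geq1$, and from boundedness if $N<1$.

For the lower bound, let $X$ be uniform and $f_0=1$. Fix a nonzero smooth function $\psi$ with compact support in the open unit cube, such that $|\psi|\leq1$ and $\int\psi(x,y)\dd y=0$ for all $x$. Put $l=\lceil N^{1/(2\alpha+d_X+1)}\rceil$ and split the cube into $k=l^{d_X+1}$ equal cubes $I_j$ with lower corners $z_j$. Let $\psi_j=\eta\,\psi(l(\cdot-z_j))$ with $\eta=\kappa'l^{-\alpha}$. For a small enough constant $\kappa'>0$, every $f_\sigma$ belongs to $\F$ and the conditions of Lemma~\ref{lem:assouad} hold, since $\eta^2N/k\leq\kappa'^2$. Finally, $\sum_j\|\psi_j\|^2=\eta^2\int\psi^2\gtrsim N^{-\theta}$.
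\end{proof}

\end{document}
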